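# Prediction Tables and the Finiteness of Looping Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Holmes and Isbell (2006) showed that every finite deterministic POMDP is predicted perfectly, after any resolving history, by a finite looping prediction suffix tree (PST). This paper gives a shorter proof that uses one identity and no lemmas. Each node carries a table saying what would come next for each possible starting state. A node stops when its entries agree and loops when its table repeats. The same identity shows that this is the tree returned by the LLT learning algorithm, so the correctness of that algorithm follows too.

## 1. Introduction

An agent that cannot see the state of its world must predict from its past, and the relevant event may lie arbitrarily far back. Holmes and Isbell (2006) addressed this by allowing a suffix tree to loop. Their main result, Theorem 1 of their paper, is that a finite tree with loops suffices for every finite environment whose transitions and observations are deterministic.

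Their proof starts from the infinite tree of all suffixes. It introduces two notions of equivalence between histories, relates them, separates the branches that resolve from those that never do, and shortens each kind in its own way.

The proof given here does not track where a history leads, and the construction never tests whether a history resolves. It keeps only a table of predictions. This table decides both where to stop and where to loop, and it is also the invariant that proves correctness. Section 3 contains the whole proof, and Section 4 derives the consequences for learning. The ingredients are classical in automata theory and are credited in Section 5, which also compares the two proofs.

## 2. Problem Setup

### 2.1. Definition

An *environment* consists of finite nonempty sets $S$, $A$ and $O$ of states, actions and observations, together with functions $\delta:S\times A\to S$ and $\gamma:S\times A\to O$. Holmes and Isbell also assume that the states are strongly connected. That assumption is needed here only in Section 4.

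- A *step* is a pair $ao$ with $a\in A$ and $o\in O$. It *leads from* $s$ *to* $\delta(s,a)$ if $\gamma(s,a)=o$. Otherwise it is *impossible from* $s$.
- A *history* is a finite sequence of steps, oldest first. It leads from $s$ to $t$ if its steps do so in succession. The empty history is $\varepsilon$. A history is *possible* if it is possible from some state.
- $trans(h)$ is the set of steps $x$ for which $hx$ is possible.
- The *prediction* of a state $t$ is the set $\pi(t)$ of steps possible from $t$. It contains exactly one step for each action.
- A history *resolves to* $t$ if it is possible and leads to $t$ from every state from which it is possible.

By determinism, every possible continuation of a resolving history is resolving. A predictor that is correct on all resolving histories therefore stays correct forever once it is given one.

### 2.2. Prediction Suffix Trees

A *looping PST* is a tree whose nodes are named by histories, with root $\varepsilon$. Each node $v$ is of one of three kinds:

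- an *internal node*, with a child $xv$ for each step $x$;
- a *loop node*, which points to one of its proper ancestors;
- a *leaf*, which stores a set of steps.

To *sort* a history, start at the root and read its steps from newest to oldest. On reading $x$ at $v$, move to $xv$. If $xv$ is a loop node, move on at once to its target. Sorting stops when it reaches a leaf or runs out of steps.

## 3. Finite Representability of Hidden State

Partway through a sort, we have read a suffix but do not know the state in which it began. So we record the right prediction for each candidate.

**Definition.** The *table* of a history $h$ is the function $T_h$ on $S$ with $T_h(s)=\pi(t)$ if $h$ leads from $s$ to $t$, and $T_h(s)=\emptyset$ if $h$ is impossible from $s$. A table is *settled* if its nonempty entries are all equal.

There are finitely many tables. Running $ph$ means running $p$ and then $h$, so

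$$
T_{ph}(s)=\begin{cases}T_h(s') & \text{if } p \text{ leads from } s \text{ to } s',\\ \emptyset & \text{if } p \text{ is impossible from } s.\end{cases}\tag{1}
$$

**Theorem 1.** *Every environment has a finite looping PST that sorts each history resolving to a state $t$ to a leaf storing $\pi(t)$.*

*Proof.* Grow the tree from the root, applying to each node $v$ the first rule that fits:

1. If $T_v$ is settled, make $v$ a leaf storing the union of the entries of $T_v$.
2. If a proper ancestor of $v$ has the same table, loop $v$ to it.
3. Otherwise make $v$ internal.

The internal nodes on a branch have distinct tables, so the depth is bounded and the tree is finite.

During a sort, *after a suffix $q$ has been read, the current node has table $T_q$.* This holds at the root. Reading a step $x$ preserves it, since $T_v=T_q$ gives $T_{xv}=T_{xq}$ by (1). Following a loop does not change the table.

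Now let $h$ resolve to $t$, so that $T_h$ is settled and has $\pi(t)$ as an entry. Sorting $h$ stops at a leaf, because if all of $h$ is read, the current node has the settled table $T_h$. Write $h=pq$, where $q$ is the part that was read. By (1), $\pi(t)$ is an entry of the leaf's table $T_q$. That table is settled, so the leaf stores $\pi(t)$. □

The proof uses nothing about $\pi(t)$ except that it is a nonempty set attached to $t$. With $\{t\}$ in its place, the same proof gives a finite tree whose leaves name the hidden state itself. In either version, a node with an entirely empty table is a leaf that no possible history reaches, and it may be omitted.

For an example, take the **flip** automaton with states $L$ and $R$. Actions $l$ and $r$ move to $L$ and $R$, with observation 1 if the state changes and 0 otherwise. Action $u$ stays put, with observation 0. The root table $(\pi(L),\pi(R))$ is not settled. The child $u0$ has the same table and loops to the root. Every other child is settled, so the tree is complete.

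## 4. Algorithmic Results

The LLT algorithm of Holmes and Isbell grows a tree without seeing states. It makes $v$ a leaf storing $trans(v)$ if that set has at most one step for each action. Failing that, it loops $v$ to the highest proper ancestor $u$ for which $trans(pv)=trans(pu)$ for all histories $p$. If there is no such ancestor, it creates the children $xv$ that are possible histories.

Their Theorem 2 assumes a *sufficient* sample of experience, which they treat as an oracle for $trans$. I use the assumption in that form: the tests above receive their true answers.

**Theorem 2.** *In a strongly connected environment, LLT with correctly answered tests returns a finite looping PST that predicts correctly after every resolving history. If any resolving history exists, the output is the tree of Theorem 1 with its impossible leaves omitted.*

*Proof.* The set $trans(h)$ is the union of the entries of $T_h$. Each nonempty entry has exactly one step for each action, so the leaf test succeeds exactly when the table is settled. Moreover, (1) gives

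$$
trans(pv)=\bigcup\,\{T_v(s) : p \text{ leads from some state to } s\}.\tag{2}
$$

Nodes with equal tables therefore pass the loop test. Hence the internal nodes on a branch have distinct tables, and the output is finite.

If no history resolves, nothing remains to prove. Otherwise, strong connectivity lets us continue a resolving history to a history $r_s$ that resolves to any chosen state $s$. By (2), $trans(r_sv)=T_v(s)$, so nodes that pass the loop test have equal tables. LLT thus applies exactly rules 1–3, and Theorem 1 gives correctness. □

### 4.1. Size Considerations

Suppose there are $n$ states with $k$ distinct predictions among them. There are at most $(k+1)^n$ tables, so the tree of Theorem 1 has depth at most $(k+1)^n\le(n+1)^n$.

The proof of Lemma 2 in Holmes and Isbell (2006) states the smaller bound $(n+1)^2$. That figure miscounts the partial maps on $S$, of which there are $(n+1)^n$. The slip does not affect finiteness. The following proposition, which is not needed for either theorem, shows that no polynomial bound holds.

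**Proposition 1.** *For every $n\ge2$ there is a strongly connected environment with $n$ states in which every looping PST satisfying Theorem 1 has depth at least $n!$.*

*Proof.* Let $S=\{1,\dots,n\}$. For each permutation of $S$, include an action that applies it, with observation 0. Include one more action that leaves the state unchanged and reports it, and let $c_s$ be the step in which it reports $s$. Distinct states then have distinct predictions.

List the permutations as $g_1=\mathrm{id},g_2,\dots,g_N$, where $N=n!$. Put $h_1=\varepsilon$ and $h_{i+1}=x_ih_i$, where the step $x_i$ applies $g_i^{-1}\circ g_{i+1}$. Then $h_i$ applies $g_i$, and $c_sh_i$ resolves to $g_i(s)$.

Let $v_i$ be the node at which sorting $h_i$ stops. It is not a leaf, or $c_sh_i$ would receive the same prediction for every $s$. If $v_i=v_j$, then $c_sh_i$ and $c_sh_j$ receive the same prediction for every $s$, so $i=j$. Sorting $h_N$ therefore passes through the distinct internal nodes $v_1,\dots,v_N$. It follows no loop, since a loop returns to a node already visited. These nodes lie on one branch, and the children of $v_N$ have depth $N$. □

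## 5. Analysis of Related Approaches

### 5.1. The Original Proof

Both theorems are due to Holmes and Isbell (2006). So is the idea of forcing a loop by counting functions on the state set. Later work applies looping trees to prediction profile models (Talvitie & Singh, 2011) and to reinforcement learning (Daswani et al., 2013), but I know of no other proof of Theorem 1. The two arguments compare as follows.

| Task | Holmes and Isbell | This paper |
|---|---|---|
| Justify loops | Excisability, functional equivalence, and Lemma 1 relating them | Identity (1) |
| Prove finiteness | Lemma 2, which separates resolving from infinite branches and invokes the existence of resolving sequences | No table is expanded twice on a branch |
| Prove correctness | Separate arguments for cut branches and looped branches | One invariant |
| Pass to LLT | Lemmas 3 and 4, which supply observable criteria | The same tree, by (2) |

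Using one object for both stopping and looping also removes a difficulty. In the original construction, leaves are placed at resolving suffixes, but loops preserve only predictions. A loop can therefore turn a resolving history into one that does not resolve, and the sort can miss every leaf.

For instance, take states $0,1,2,3$. Action $a$ sends $i$ to $\max(i-1,0)$, with observation 0. Action $b$ sends $i$ to $i+1 \bmod 4$, with observation 1 from state 3 and 0 elsewhere. Write $x=a0$ and $y=b0$. Every history $(xy)^m xx$ leads from 2 to 0 and from 3 to 1, so this branch never resolves. Both $x$ and $xx$ are possible from every state and always end in a state with prediction $\{x,y\}$, whereas $trans(\varepsilon)$ also contains $b1$. The first excision on the branch therefore loops $xx$ to $x$. Now $xxx$ resolves to 0, yet its sort ends at the internal node $x$.

The stopping rule of their Lemma 3 repairs this. With tables no repair is needed, because a loop preserves the table and hence whether it is settled.

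### 5.2. Reversal and Unfolding

Tables and their update (1) come from the standard construction for reversing an automaton with output (Allouche & Shallit, 2003, Theorem 4.3.3; Davies, 2017, Proposition 2). The use of $r_s$ in Theorem 2 adapts the argument that this reversal has pairwise distinguishable states (Brzozowski, 1962; Davies, 2017, Proposition 3). Related dual descriptions of hidden state appear in Rivest and Schapire (1994) and Hundt et al. (2006).

Growing a tree until a label repeats on a branch is the familiar unfolding of a graph into a tree with back edges. In semigroup theory it is called the McCammond expansion (see Rhodes & Schilling, 2019, Definition 2.18). Reading into the past until all starting states agree is the stopping rule of coupling from the past (Propp & Wilson, 1996).

No result from these works is assumed above. The contribution here is the observation that reversal, applied to one-step predictions, supplies the stopping rule, the looping rule and the correctness invariant together.

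## 6. Discussion and Future Work

Finite representability follows from a single fact: the table of a suffix determines the table of each backward extension. The proof needs no minimality, connectivity or homing sequences. In the setting of Holmes and Isbell, it also constructs the tree that their algorithm learns.

Two questions lie beyond this argument. The proof of Theorem 2 shows that the loop test needs only the $n$ prefixes $r_s$, which may help in obtaining explicit sample bounds. In stochastic environments the natural table entries are probabilities, so there may be infinitely many tables, and this construction would need a form of approximation.
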